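# Model selection with local penalties for the spectrum of a stationary Gaussian sequence

Claude

*Autonomous unpublished manuscript*

We prove an oracle inequality in $L_2$-risk for the spectral density $f$ of a stationary Gaussian sequence, assuming only that $f$ is square-integrable. The collection of linear models is arbitrary, the penalty contains no unknown quantity, and the leading constant is $1+\varepsilon$. The variance term is local: each part of a model is charged according to the height of the function it describes, instead of $\|f\|_\infty$. For bounded $f$, this improves the main theorem of Comte (2001), in which the weights of the models are squared and both $f$ and the models are subject to further conditions. A lower bound shows that the new variance term has the right order. One estimator attains the optimal exponent on every Besov ball with $\beta>(1/p-1/2)_+$, including those which contain unbounded functions. For fractional processes with memory parameter $\alpha<1/4$, its risk is $O((\ln n/n)^{1-4\alpha})$.

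*Keywords:* adaptive estimation; local penalty; long memory; oracle inequality; spectral density

## 1. Introduction

We wish to estimate the spectral density $f$ of a stationary Gaussian sequence from $n$ consecutive observations. The reference result on model selection for this problem is Theorem 1 of Comte (2001). She projects the periodogram on linear spaces $S_m$ of dimension $D_m$, with weights $L_m$ such that $\Sigma=\sum_m e^{-L_mD_m}<\infty$. She then selects one projection by penalization, and bounds its risk by

$$
C\inf_m\Big[\|f-f_m\|^2+\|f\|_\infty^2(1+C_{\bar r}^2)(1+L_m^2)\frac{D_m}{n}\Big]+C\,\frac{M_1+M^2+(1+C_{\bar r}^2)\Sigma\|f\|_\infty^2}{n}. \tag{1}
$$

Here $f_m$ is the projection of $f$ on $S_m$. The autocovariances $\gamma_k$ must satisfy $M=\sum|\gamma_k|<\infty$ and $M_1=\sum|k|\gamma_k^2<\infty$. The constant $C_{\bar r}$ comes from a condition on the sup-norm in every space $S_m+S_{m'}$. The penalty depends on $\|f\|_\infty$, which her Theorem 2 estimates under an additional approximation condition.

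We remove all these conditions, replace $L_m^2$ by $L_m$, and bring the leading constant down to $1+\varepsilon$. Our main improvement concerns the factor $\|f\|_\infty^2$. In (1), one narrow peak raises the price of every parameter, and a pole makes the bound infinite. Consider, for instance, piecewise polynomials on an irregular partition $P$. The variance term in (1), and the one obtained below, are respectively of order

$$
\frac{\ln^2 n}{n}\,|P|\,\|f\|_\infty^2\qquad\text{and}\qquad\frac{\ln n}{n}\sum_{I\in P}\Big(\frac1{|I|}\int_I f\Big)^2 .
$$

The estimator has to be modified for this. We cut each candidate function into horizontal slices and penalize the slices separately, in proportion to their squared heights.

Among other work on the problem, Golubev (1993) and Efromovich (1998) obtain sharp asymptotic results on classes of smooth spectra. Neumann (1996) and Fryzlewicz *et al.* (2008) use wavelet thresholds which follow the local size of the spectrum. These are the closest precedents for a local penalty, but they concern one basis and bounded spectra. Bigot *et al.* (2009) study thresholding, and Butucea *et al.* (2017) the aggregation of finitely many estimators, both for the Kullback–Leibler loss and under regularity conditions. Kroll (2020) extends (1) to privatized data, keeping its assumptions and the dependence of the penalty on $\|f\|_\infty$. The asymptotic equivalence of Golubev *et al.* (2010) requires a smooth spectrum bounded away from zero. We know of no earlier oracle inequality for this problem covering arbitrary linear models and all square-integrable $f$.

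Several tools are borrowed. The framework of weighted models is that of Barron *et al.* (1999). Truncating the candidates at a level chosen from the data is an idea used by Birgé (2014) for probability densities. Our reduction to independent variables is a version of the approximation of Bartlett (1955), with the taper of Hurvich and Chen (2000). In place of chaining, we combine an inequality of Maurey (1991) with the contraction argument of Ledoux and Talagrand (1991). We apply these to processes with a negative quadratic term, as in Liang *et al.* (2015) and Kanade *et al.* (2022).

Section 2 describes the models and the estimator. Section 3 contains the oracle inequality, the lower bounds and the rates on Besov balls. Section 4 deals with long memory. The proofs are in Section 5 and the Appendix.

## 2. The framework

### 2.1. The model

**Assumption 1.** *The variables $X_1,\dots,X_n$, $n\ge5$, are consecutive terms of a real stationary Gaussian sequence with unknown mean and spectral density $f\in L_2([-\pi,\pi])$.*

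Thus $\gamma_k=\int_{-\pi}^{\pi}e^{ik\omega}f(\omega)\,d\omega$. Functions given on $[0,\pi]$ are extended to be even and $2\pi$-periodic, and $\|\cdot\|$ is the norm of $L_2([-\pi,\pi])$. The letters $c,C$ denote positive constants which may vary. They are numerical unless otherwise stated.

Let $N$ be the power of 2 such that $n/8\le N<n/4$. We call the intervals $J_k=[(k-1)\pi/N,k\pi/N)$, $1\le k\le N$, *cells*. A *step function* is a function constant on each cell. We write $\bar t$ for the orthogonal projection of $t$ on the step functions, and $a_k$ for the value of $\bar f$ on $J_k$. Our remainder term is

$$
\rho_n(f)=w(f,1/n)^2+\max_k\int_{J_k}f^2,\qquad w(f,h)=\sup_{|x|\le h}\|f(\cdot+x)-f\|.
$$

It tends to zero for every $f\in L_2$. Parseval's identity and $|e^{ix}-1|^2\le2|x|$ give

$$
\rho_n(f)\le C(M_1+\|f\|_\infty^2)/n. \tag{2}
$$

Put $l_k=1+\lfloor (k-1)n/(2N)\rfloor$ and $\theta_k=2\pi l_k/n\in J_k$. Let $Y$ be the step function whose value on $J_k$ is the tapered periodogram

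$$
Y_k=\frac1{4\pi n}\Big|\sum_{\nu=1}^nX_\nu(1-e^{2\pi i\nu/n})e^{i\nu\theta_k}\Big|^2 .
$$

The next result is proved in the Appendix.

**Proposition 1.** *Under Assumption 1, the sample can be realized on a probability space on which*

$$
Y_k=a_k(1+\zeta_k)+\xi_k,\qquad 1\le k\le N,
$$

*where the $1+\zeta_k$ are independent standard exponential variables and the step function $\xi$ satisfies*

$$
\mathrm E\|\xi\|^2+\|f-\bar f\|^2\le C\,w(f,1/n)^2 .
$$

### 2.2. The collections of models

A model $m$ consists of a union of cells $A_m$, a linear space $S_m$ of square-integrable functions vanishing on $[0,\pi]\setminus A_m$, and a weight $\Delta_m$. We set $D_m=\max(1,\dim S_m)$.

**Assumption 2.** *The collection $\mathcal M$ is finite or countable, each $D_m$ is finite, and $\sum_{m\in\mathcal M}e^{-\Delta_m}\le1$.*

Here are three examples.

**(L)** *Arbitrary linear spaces.* Take $A_m=[0,\pi]$ for all $m$. In the setting of (1), one can choose $\Delta_m=L_mD_m+(\ln\Sigma)_+$.

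**(GP)** *General piecewise polynomials.* Fix $r\ge1$. A model is a family of $i\ge1$ disjoint intervals made of cells. The set $A_m$ is their union, and $S_m$ consists of the functions which are polynomials of degree less than $r$ on each of them. There are at most $N^{2i}$ such families, so we can take $\Delta_m=i\ln(2N^2)$.

**(DP)** *Dyadic piecewise polynomials.* A model is a pair $(r,\mathcal I)$, where $r\ge1$ and $\mathcal I$ is a non-empty family of disjoint dyadic subintervals of $[0,\pi]$ of length at least $\pi/N$. We define $A_m$ and $S_m$ as in (GP). Let $\mathcal T(\mathcal I)$ be the tree of all dyadic intervals containing a member of $\mathcal I$, and put $\Delta_m=r+2|\mathcal T(\mathcal I)|$. The tree determines $\mathcal I$, and there are at most $4^d$ trees with $d$ nodes. Assumption 2 holds because $\sum_{r\ge1}e^{-r}\sum_{d\ge1}(4e^{-2})^d<1$.

### 2.3. Complexity above a level

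We adjoin to $\mathcal M$ the empty model, with $A_\emptyset=\emptyset$, $S_\emptyset=\{0\}$ and $D_\emptyset=\Delta_\emptyset=0$. Say that $m$ *covers $t$ above $y>0$* if

$$
t\mathbf 1_{A_m}\in S_m\qquad\text{and}\qquad t\le y\ \text{ outside }A_m .
$$

With the convention $\min\emptyset=\infty$, define

$$
\mathcal C(t,y)=\min\{D_m+\Delta_m:\ m\text{ covers }t\text{ above }y\},\qquad V(t,b)=\int_0^b2y\,\mathcal C(t,y)\,dy .
$$

The function $\mathcal C(t,\cdot)$ is non-increasing. For large $y$, it only counts the parameters needed to describe the peaks of $t$.

We define $\bar{\mathcal C}$ in the same way from the spaces $\bar S_m=\{\bar s:s\in S_m\}$. Since each $A_m$ is a union of cells, $\bar{\mathcal C}(\bar t,y)\le\mathcal C(t,y)$.

### 2.4. The procedure

Fix $\varepsilon\in(0,1]$ and let $\mathbb B=\{0,\infty\}\cup\{2^j:j\in\mathbb Z\}$. For a step function $t$ and $B\in\mathbb B$, put

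$$
t^B=\min(\max(t,0),B),\qquad \Pi(t,B)=\sum_{j\in\mathbb Z:\ 2^j<B}4^j\,\bar{\mathcal C}(t,2^j).
$$

Let $(\hat t,\hat B)$ minimize

$$
\|Y-t^B\|^2+\|t-t^B\|^2+\frac{\kappa}{\varepsilon^3N}\,\Pi(t,B). \tag{3}
$$

Our estimator is the non-negative function $\tilde f=\hat t^{\hat B}$. A measurable minimizer exists (see the Appendix). We take $\kappa=60\pi\cdot15^3$, a value which suits the proof and is not meant for practical use.

## 3. General theorems

### 3.1. The oracle inequality

**Theorem 1.** *Under Assumptions 1 and 2,*

$$
\mathrm E\|f-\tilde f\|^2\le\inf_{t}\Big[(1+\varepsilon)\|f-t\|^2+\frac{C}{\varepsilon^3}\,\frac{V(t,\|f\|_\infty)}{n}\Big]+\frac{C}{\varepsilon^3}\rho_n(f), \tag{4}
$$

*where $C$ is a numerical constant, the infimum is over all even $t\in L_2$, and $\|f\|_\infty=\infty$ is allowed.*

**Corollary 2.** *Under the same assumptions, for any collection of type* (L),

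$$
\mathrm E\|f-\tilde f\|^2\le\inf_{m}\Big[(1+\varepsilon)\|f-f_m\|^2+\frac{C}{\varepsilon^3}\min(\|f\|_\infty,\|f_m\|_\infty)^2\,\frac{D_m+\Delta_m}{n}\Big]+\frac{C}{\varepsilon^3}\rho_n(f).
$$

In view of (2), this implies the bound (1), with $L_m$ in place of $L_m^2$ and without $C_{\bar r}$ or $M$. If the functions in $S_m$ are not even, replace them by their even parts. This increases neither the dimension nor the distance to $f$.

**Corollary 3.** *Under Assumption 1, for the collection* (GP),

$$
\mathrm E\|f-\tilde f\|^2\le\inf_{P}\Big[(1+\varepsilon)\|f-f_P\|^2+\frac{C(r)}{\varepsilon^3}\,\frac{\ln n}{n}\sum_{I\in P}\Big(\frac1{|I|}\int_If\Big)^2\Big]+\frac{C}{\varepsilon^3}\rho_n(f).
$$

*Here $P$ ranges over the partitions of $[0,\pi]$ into intervals made of cells, and $f_P$ is the projection of $f$ on the piecewise polynomials of degree less than $r$ on $P$.*

*Remark 3.1.* Merely lowering the penalty of a projection estimator would not give Corollary 2. Let $f\equiv1$, so that the $Y_k$ are independent exponential variables. Let $S_m$ be spanned by $1$ and a subset $m$ of the functions $\mathbf 1_{J_{2k-1}}-\mathbf 1_{J_{2k}}$, with $\Delta_m=1+|m|\ln N$. Projecting $Y$ with a penalty proportional to $(D_m+\Delta_m)/n$ retains every difference $Y_{2k-1}-Y_{2k}$ larger in modulus than a multiple of $\sqrt{\ln n}$. These differences have a Laplace law, so the risk is at least $e^{-C\sqrt{\ln n}}$. The risk of $\tilde f$ is $O(1/n)$.

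*Remark 3.2.* Some remainder reflecting the regularity of $f$ is unavoidable. The densities $1\pm\cos(n\omega)$ lie in two one-dimensional models, yet they give the sample the same law.

### 3.2. Optimality of the variance term

**Proposition 2.** *Let $P$ be a partition of $[0,\pi]$ into intervals made of cells. Let $t_0=\sum_{I\in P}h_I\mathbf 1_I$ be positive and satisfy*

$$
t_0(\omega)\le K(1+n|\omega-\omega'|)^2\,t_0(\omega'),\qquad \omega,\omega'\in[0,\pi]. \tag{5}
$$

*Let $\mathcal F$ be the set of histograms on $P$ lying between $t_0/2$ and $t_0$. Then*

$$
\frac{c(K)}{n}\sum_{I\in P}h_I^2\le\inf_{\hat f}\sup_{f\in\mathcal F}\mathrm E\|f-\hat f\|^2\le\frac Cn\sum_{I\in P}h_I^2,
$$

*and the upper bound is a case of* (4).

Condition (5) allows peaks whose height is a power of $n$. Thus (4) has the correct dependence on the individual heights even for very inhomogeneous spectra.

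### 3.3. Adaptation to unknown smoothness

Let $\beta>0$, $0<p\le\infty$ and $r=\lfloor\beta\rfloor+1$. Denote by $w_r(f,h)_p$ the modulus of smoothness of order $r$ in $L_p([0,\pi])$, and set

$$
\mathcal F_{\beta,p}(R)=\Big\{f\ge0:\ \|f\|_{L_p([0,\pi])}+\sup_{h>0}h^{-\beta}w_r(f,h)_p\le R\Big\},\qquad \sigma=\beta+\frac12-\frac1p .
$$

No bound on $\|f\|_\infty$ is imposed.

**Theorem 4.** *Let $\tilde f$ be built on the collection* (DP) *with $\varepsilon=1$. Whenever $\sigma>0$,*

$$
\sup_{f\in\mathcal F_{\beta,p}(R)}\mathrm E\|f-\tilde f\|^2\le CR^2\times
\begin{cases}
n^{-2\beta/(2\beta+1)}&\text{if }\sigma>\beta/(2\beta+1),\\
(\ln n/n)^{2\sigma}\ln n&\text{if }\sigma=\beta/(2\beta+1),\\
(\ln n/n)^{2\sigma}&\text{if }\sigma<\beta/(2\beta+1),
\end{cases} \tag{6}
$$

*and*

$$
\inf_{\hat f}\sup_{f\in\mathcal F_{\beta,p}(R)}\mathrm E\|f-\hat f\|^2\ge cR^2\max\big(n^{-2\beta/(2\beta+1)},\,n^{-2\sigma}\big). \tag{7}
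$$

*The constants depend only on $\beta$ and $p$.*

The estimator is therefore minimax up to a constant in the first case. In the other two the exponent is optimal, but a logarithmic gap remains. The first term of (7) is classical (Bentkus 1985).

*Remark 3.3.* For $p<2$, the condition $\sigma>\beta/(2\beta+1)$ is exactly the condition $\beta>\beta_p$ of Comte (2001, Corollary 4). That result also requires $p\ge1$, a bound on $\|f\|_\infty$, and $M,M_1<\infty$. Theorem 4 dispenses with these requirements, and shows that without them the minimax rate does change at $\beta_p$.

## 4. The long-memory case

No change in the procedure is needed when $f$ has poles.

**Corollary 5.** *Suppose that Assumption 1 holds with*

$$
f(\omega)=g(\omega)\prod_{i=1}^{L}|\omega-\omega_i|^{-2\alpha_i},\qquad\omega\in[0,\pi],
$$

*where the $\omega_i\in[0,\pi]$ are distinct, $0<\alpha_i\le\alpha<1/4$, and $g\ge0$ is Hölder of order $\beta$ on $[0,\pi]$. Then the estimator of Theorem 4 satisfies*

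$$
\mathrm E\|f-\tilde f\|^2\le C\times
\begin{cases}
n^{-2\beta/(2\beta+1)}&\text{if }4\alpha<1/(2\beta+1),\\
(\ln n/n)^{1-4\alpha}&\text{if }4\alpha>1/(2\beta+1),
\end{cases}
$$

*where $C$ does not depend on $n$. In the case of equality, the second bound holds with an extra factor $\ln n$.*

The number, positions and orders of the poles need not be known. For a fractional ARMA process, $\beta$ can be taken arbitrarily large and the rate is $(\ln n/n)^{1-4\alpha}$. The rate derived in Comte (2001, Remark 4.1) is $(\ln^2n/n)^{(1-4\alpha)/(2-4\alpha)}$, with a penalty depending on unknown constants. Semiparametric methods such as that of Soulier (2001) address a different question, since they build the form of the singularity into the estimator.

## 5. Proofs

### 5.1. Proof of Theorem 1

#### 5.1.1. Decomposition of the criterion

Identify step functions with vectors of $\mathbb R^N$, with Euclidean norm $|\cdot|$ and scalar product $\langle\cdot,\cdot\rangle$. Then $\|u\|^2=(2\pi/N)|u|^2$. Put $\eta=\varepsilon/15$, $a_*=\max_ka_k$, and

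$$
\Lambda(t,B)=|a-t^B|^2+|t-t^B|^2,\qquad Z(t,B)=\sum_ka_k\zeta_k(t_k^B-a_k).
$$

After multiplication by $N/(2\pi)$ and subtraction of $|Y-a|^2$, the criterion (3) becomes

$$
\Lambda+30\eta^{-3}\Pi-2Z-2\langle\xi,t^B-a\rangle .
$$

We have $2|\langle\xi,t^B-a\rangle|\le\eta\Lambda+|\xi|^2/\eta$. Marking values at $(\hat t,\hat B)$ with a hat, we get, for every $(t,B)$,

$$
(1-\eta)\hat\Lambda+30\eta^{-3}\hat\Pi-2\hat Z\le(1+\eta)\Lambda+30\eta^{-3}\Pi-2Z+2|\xi|^2/\eta. \tag{8}
$$

#### 5.1.2. An exponential inequality

We use the following result of Maurey (1991, Lemma 1 and the Proposition of Section II). Let $W(x)=x^2/18$ for $|x|\le2$ and $W(x)=\frac29(|x|-1)$ otherwise. For $F$ measurable on $\mathbb R^d$, put $F_W(x)=\inf_z[F(x-z)+\sum_kW(z_k)]$. If the $1+\zeta_k$ are independent standard exponential variables, then

$$
\mathrm E\,e^{F_W(\zeta)}\;\mathrm E\,e^{-F(\zeta)}\le1 .
$$

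For Lipschitz $F$, Jensen's inequality then gives $\mathrm E\,e^{F_W(\zeta)}\le e^{\mathrm EF(\zeta)}$.

**Lemma 5.1.** *Let $\mathcal U$ be an affine subspace of $\mathbb R^d$ of dimension at most $D$. Let $\psi_1,\dots,\psi_d$ be 1-Lipschitz functions with $\psi_k(0)=0$ and $|\psi_k|\le2/9$. Then*

$$
\mathrm E\exp\Big(\sup_{u\in\mathcal U}\Big[\sum_k\zeta_k\psi_k(u_k)-5|u|^2\Big]\Big)\le e^{D}.
$$

*Proof.* The function $F(x)=\sup_{u\in\mathcal U}[\sum_kx_k\psi_k(u_k)-|u|^2/2]$ is Lipschitz. For $|v|\le2/9$ we have $\sup_z[vz-W(z)]=9v^2/2$. Since $|\psi_k(u_k)|\le|u_k|$, it follows that

$$
F_W(x)\ge\sup_{u\in\mathcal U}\Big[\sum_kx_k\psi_k(u_k)-5|u|^2\Big].
$$

It remains to prove that $\mathrm EF(\zeta)\le D$.

Let $\tilde\zeta=\zeta-\zeta'$, where $\zeta'$ is an independent copy of $\zeta$. By convexity, $\mathrm EF(\zeta)\le\mathrm EF(\tilde\zeta)$. For any function $\Psi$ on $\mathcal U$ and any $b\ge0$,

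$$
\begin{aligned}
\sup_u[\Psi(u)+b\psi_k(u_k)]+\sup_u[\Psi(u)-b\psi_k(u_k)]
&\le\sup_{u,u'}[\Psi(u)+\Psi(u')+b|u_k-u'_k|]\\
&=\sup_u[\Psi(u)+bu_k]+\sup_u[\Psi(u)-bu_k].
\end{aligned}
$$

Averaging over the sign of $\tilde\zeta_k$, for one $k$ at a time, we can therefore replace each $\psi_k(u_k)$ by $u_k$.

Write $\mathcal U=z+S$, with $S$ linear and $z\perp S$, and let $P_S$ be the orthogonal projection on $S$. Then

$$
\mathrm EF(\tilde\zeta)\le\mathrm E\sup_{u\in\mathcal U}\big[\langle\tilde\zeta,u\rangle-|u|^2/2\big]=-|z|^2/2+\mathrm E|P_S\tilde\zeta|^2/2\le D,
$$

because the $\tilde\zeta_k$ are independent and centred with variance 2. $\square$

#### 5.1.3. Proof of Theorem 1

The main step is the following uniform bound.

**Proposition 3.** *For $0<\eta\le1/4$, there is a random variable $\Xi\ge0$ with $\mathrm E\,\Xi\le2a_*^2$ such that, for all $(t,B)\in\mathbb R^N\times\mathbb B$,*

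$$
Z(t,B)\le3\eta\Lambda(t,B)+15\eta^{-3}\big(\Pi(t,B)+\Xi\big).
$$

Use this to bound $\hat Z$ in (8). For a non-random pair $(t,B)$ we have $\mathrm EZ(t,B)=0$, so that

$$
(1-7\eta)\,\mathrm E\hat\Lambda\le(1+\eta)\Lambda(t,B)+30\eta^{-3}\big(\Pi(t,B)+2a_*^2\big)+2\,\mathrm E|\xi|^2/\eta. \tag{9}
$$

Now let $t\in L_2$ be even. We apply (9) to $(\bar t,B)$, where $B$ is the smallest element of $\mathbb B$ with $B\ge\|f\|_\infty$. As $a_k\in[0,B]$, the number $\bar t_k^B$ lies between $a_k$ and $\bar t_k$. Hence $\Lambda(\bar t,B)\le|a-\bar t|^2$. Also $\int_{2^{j-1}}^{2^j}2y\,dy=\frac34\,4^j$, and $2^j<B$ implies $2^j<\|f\|_\infty$. The monotonicity of $\mathcal C(t,\cdot)$ thus gives

$$
\Pi(\bar t,B)\le\tfrac43V(t,\|f\|_\infty).
$$

Finally,

$$
\frac{1+\eta}{1-7\eta}\le1+\varepsilon,\qquad \|\bar f-\bar t\|\le\|f-t\|,\qquad \frac{\pi}{N}a_*^2\le\max_k\int_{J_k}f^2,
$$

and $\|f-\tilde f\|^2\le\|f-\bar f\|^2+(2\pi/N)\hat\Lambda$. Inequality (4) follows from (9) and Proposition 1. $\square$

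*Proof of Proposition 3.* We may assume that $a_*>0$ and $\Pi(t,B)<\infty$. Write $g=t^B$ and $\ell_k=(a_k-g_k)^2+(t_k-g_k)^2$, so that $\Lambda=\sum_k\ell_k$. Introduce the slices

$$
c_j(x)=\min\big((x-2^j)_+,2^j\big),\qquad j\in\mathbb Z,
$$

which satisfy $\sum_jc_j(x)=x$ for $x\ge0$. Let $\mathcal K_j=\{k:0<\eta a_k\le2^j\}$. Then $Z=Z_0+\sum_jT_j$, where

$$
Z_0=\sum_k\ \sum_{j:\,2^j<\eta a_k}a_k\zeta_k\big(c_j(g_k)-c_j(a_k)\big),\qquad
T_j=\sum_{k\in\mathcal K_j}a_k\zeta_k\big(c_j(g_k)-c_j(a_k)\big).
$$

All these sums converge absolutely.

*Step 1: slices far below the spectrum.* In $Z_0$ the noise is much larger than the height of the slices, and the penalty cannot pay for it. We use $\zeta_k\ge-1$ instead.

If $a_k>0$ and $x\ge0$, then $\sum_{2^j<\eta a_k}c_j(x)=\min(x,b_k)$, where $b_k<2\eta a_k\le a_k$. The $k$th term of $Z_0$ is therefore

$$
-\zeta_ka_k(b_k-g_k)_+\le a_k(2\eta a_k-g_k)_+\le2\eta(a_k-g_k)^2 .
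$$

The last inequality holds because $2\eta(1-x)^2-(2\eta-x)=(1-4\eta)x+2\eta x^2\ge0$ for $x\ge0$. Hence

$$
Z_0\le2\eta\Lambda. \tag{10}
$$

*Step 2: one slice.* Put

$$
\lambda=\eta^3/15,\qquad\chi_j=\max(1,2^j/a_*),\qquad\lambda_j=\lambda\chi_j4^{-j}.
$$

For $k\in\mathcal K_j$, define

$$
\psi_{j,k}(x)=\lambda_ja_k\Big[c_j\Big(a_k+\frac{x}{\lambda_ja_k}\Big)-c_j(a_k)\Big].
$$

This function is 1-Lipschitz and vanishes at 0. It is bounded in modulus by $\lambda_ja_k2^j=\lambda a_k\max(2^{-j},1/a_*)\le\lambda/\eta\le2/9$.

For $m\in\mathcal M\cup\{\emptyset\}$, let $\mathcal U_{j,m}$ be the set of vectors

$$
u=\big(\lambda_ja_k(s_k-a_k)\big)_{k\in\mathcal K_j},\qquad s\in\bar S_m+\min(a,2^j)\mathbf 1_{A_m^c}. \tag{11}
$$

It is a non-random affine space of dimension at most $D_m$. By Lemma 5.1,

$$
M_{j,m}=\sup_{u\in\mathcal U_{j,m}}\Big[\sum_{k\in\mathcal K_j}\zeta_k\psi_{j,k}(u_k)-5|u|^2\Big]
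\qquad\text{satisfies}\qquad \mathrm E\,e^{M_{j,m}}\le e^{D_m}.
$$

Define

$$
\Xi_j=\sup_{m\in\mathcal M\cup\{\emptyset\}}\big(M_{j,m}-\chi_j(D_m+\Delta_m)\big)_+,\qquad \Xi=\sum_j4^j\,\Xi_j/\chi_j .
$$

These variables do not depend on $(t,B)$.

Given $(t,B)$, let $m_j$ attain $\bar{\mathcal C}(t,2^j)$ if $2^j<B$, and let $m_j=\emptyset$ otherwise. Take $s=t$ on $A_{m_j}$ and $s=\min(a,2^j)$ elsewhere. This $s$ is of the form required in (11), with $m=m_j$.

- On $A_{m_j}$, which is empty unless $B\ge2^{j+1}$, we have $c_j(s_k)=c_j(g_k)$ and $(s_k-a_k)^2\le2\ell_k$.
- Outside $A_{m_j}$ we have $g_k\le2^j$. Hence $c_j(s_k)=c_j(g_k)=0$ and $|s_k-a_k|=(a_k-2^j)_+\le|a_k-g_k|$.

The corresponding vector $u$ thus satisfies $\lambda_jT_j=\sum_{k\in\mathcal K_j}\zeta_k\psi_{j,k}(u_k)\le5|u|^2+M_{j,m_j}$, and consequently

$$
T_j\le10\lambda_j\sum_{k\in\mathcal K_j}a_k^2\ell_k+\frac{4^j}{\lambda}\Big(D_{m_j}+\Delta_{m_j}+\frac{\Xi_j}{\chi_j}\Big).
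$$

*Step 3: summation over the slices.* Fix $k$ with $a_k>0$. Separating the cases $2^j<a_*$ and $2^j\ge a_*$, we find

$$
10\sum_{j:\,k\in\mathcal K_j}\lambda_ja_k^2\le10\lambda\Big(\sum_{2^j\ge\eta a_k}\frac{a_k^2}{4^j}+\sum_{2^j\ge a_*}\frac{a_*}{2^j}\Big)\le10\lambda\Big(\frac4{3\eta^2}+2\Big)\le\eta .
$$

Therefore $\sum_jT_j\le\eta\Lambda+\lambda^{-1}(\Pi+\Xi)$. Together with (10), this is the stated inequality.

*Step 4: the expectation of $\Xi$.* We use $x_+\le e^{x-1}$. For $m\in\mathcal M$, since $D_m\ge1$, $\Delta_m\ge0$ and $\chi_j\ge1$,

$$
\mathrm E\big(M_{j,m}-\chi_j(D_m+\Delta_m)\big)_+\le e^{-1-(\chi_j-1)D_m-\chi_j\Delta_m}\le e^{-\chi_j-\Delta_m}.
$$

The empty model contributes at most $e^{-1}$. It contributes nothing when $2^j\ge a_*$, because then $\mathcal U_{j,\emptyset}=\{0\}$. Hence $\mathrm E\,\Xi_j\le2/e$ if $2^j<a_*$, and $\mathrm E\,\Xi_j\le e^{-\chi_j}$ otherwise. In the latter case $4^j/\chi_j=a_*^2\chi_j$. As $xe^{-x}$ decreases on $[1,\infty)$,

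$$
\mathrm E\,\Xi\le a_*^2\Big(\frac{8}{3e}+\sum_{i\ge0}2^ie^{-2^i}\Big)\le2a_*^2.\qquad\square
$$

### 5.2. Proof of Corollaries 2 and 3

For (L), we have $\mathcal C(f_m,y)\le D_m+\Delta_m$ for all $y$, and $\mathcal C(f_m,y)=0$ for $y\ge\|f_m\|_\infty$. Corollary 2 follows by taking $t=f_m$ in (4).

For (GP), put $H_I=\sup_I|f_P|$. The intervals with $H_I>y$ form a model covering $f_P$ above $y$, so that

$$
V(f_P,\infty)\le(r+2\ln n)\sum_{I\in P}H_I^2 .
$$

In the Legendre basis, the projection kernel on $I$ is bounded by $\sum_{i<r}(2i+1)/|I|=r^2/|I|$. Since $f\ge0$, we get $H_I\le r^2|I|^{-1}\int_If$, and Corollary 3 follows. $\square$

### 5.3. Proof of the upper bound in Theorem 4

Here constants depend on $\beta$ and $p$. We may assume that $\sigma<\min(\beta,1/2)$, and hence that $p<2$. This is automatic in the last two cases of (6). In the first, decrease $p$ until $\beta/(2\beta+1)<\sigma<\min(\beta,1/2)$. By Hölder's inequality, this only changes $R$ by a constant factor.

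*Step 1: consequences of smoothness.* Let $\mathcal D_j$ be the set of the $2^j$ dyadic intervals of depth $j$. By the Jackson–Whitney inequality, valid for all $p>0$, there is a piecewise polynomial $q_l$ of degree less than $r$ on $\mathcal D_l$ such that $\|f-q_l\|_p\le Cw_r(f,2^{-l})_p$. See DeVore and Popov (1988), or DeVore and Lorentz (1993, Chapter 12).

Set $d_0=q_0$ and $d_l=q_l-q_{l-1}$, so that $\|d_l\|_p\le CR2^{-l\beta}$. The equivalence of the $L_p$ and $L_2$ (quasi-)norms on polynomials gives

$$
\sum_{I\in\mathcal D_l}\|d_l\|_{L_2(I)}^p\le(CR2^{-l\sigma})^p. \tag{12}
$$

Since $p<2$, the bound (12) remains true when the sum runs over $\mathcal D_j$ with $j\le l$. In particular $\|d_l\|\le CR2^{-l\sigma}$, and $f=\sum_ld_l$ in $L_2$.

Let $\mathcal E(I)$ be the $L_2(I)$-distance from $f$ to the polynomials of degree less than $r$. For $I\in\mathcal D_j$ we have $\mathcal E(I)\le\sum_{l>j}\|d_l\|_{L_2(I)}$. The triangle inequality in $\ell_p$, applied to $p$th powers if $p<1$, yields

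$$
\sum_{I\in\mathcal D_j}\mathcal E(I)^p\le(C_1R2^{-j\sigma})^p. \tag{13}
$$

Next, $\sum_{I\in\mathcal D_l}\sup_Id_l^2\le C2^l\|d_l\|^2$. For measurable $A\subset[0,\pi]$ and $h>0$, it follows that

$$
\|d_l\mathbf 1_A\|^2\le C\min(1,2^l|A|)\|d_l\|^2,\qquad w(d_l,h)^2\le C\min(1,2^lh)\|d_l\|^2 .
$$

For the second inequality, when $h\le2^{-l}$, use the bound on the suprema within distance $h$ of the knots, and Markov's inequality for derivatives of polynomials elsewhere. Summing over $l$, with $0<\sigma<1/2$, we obtain

$$
\int_Af^2\le CR^2|A|^{2\sigma},\qquad\rho_n(f)\le CR^2n^{-2\sigma}. \tag{14}
$$

*Step 2: a partition.* We subdivide adaptively, in the manner of Birman and Solomjak (1967). As in Birgé and Massart (2000), fewer intervals are allowed as the depth grows. Choose an integer $j_1$ with $0\le j_1\le\log_2N$, and let $j_0=\lceil j_1/(2\beta+1)\rceil$. For $j_0\le j\le j_1$, put

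$$
n_j=2^{(j_1-j)/(2\beta)},\qquad\tau_j=C_1R2^{-j\sigma}n_j^{-1/p},\qquad G_j=2^{j(1-2\sigma)}n_j^{2\sigma}.
$$

Then $1\le n_j\le2^j$, $2^{j_0}\le Cn_{j_0}$, and $j-\log_2n_j\le C(1+j-j_0)$.

Start from $\mathcal D_{j_0}$, and halve a current interval $I$ of depth $j$ whenever $\mathcal E(I)>\tau_j$. By (13), fewer than $n_j$ intervals are halved at depth $j$, and so none at depth $j_1$. The resulting partition $P$ has at most $Cn_j$ intervals of depth $j$. Let $t=f_P$. Using (13) and $1-2/p=2\sigma-2\beta$, we get

$$
\|f-t\|^2=2\sum_{I\in P}\mathcal E(I)^2\le2\sum_{j=j_0}^{j_1}n_j\tau_j^2\le CR^22^{-j_1}\sum_{j=j_0}^{j_1}G_j. \tag{15}
$$

*Step 3: the variance term.* Let $H_I=\sup_I|t|$ and $\mathcal I_y=\{I\in P:H_I>y\}$. Let $k_j(y)$ be the number of members of $\mathcal I_y$ of depth $j$. The model $(r,\mathcal I_y)$ covers $t$ above $y$, or the empty model does if $\mathcal I_y=\emptyset$. Counting ancestors at each depth $i$, we find

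$$
\mathcal C(t,y)\le(2r+2)|\mathcal T(\mathcal I_y)|\le(2r+2)\sum_{j=j_0}^{j_1}\sum_{i=0}^{j}\min(2^i,k_j(y)).
$$

The integral $\int_0^\infty2y\min(2^i,k_j(y))\,dy$ is the sum of $H_I^2$ over at most $\min(2^i,Cn_j)$ intervals of depth $j$. Since $H_I^2\le C2^j\int_If^2$, (14) bounds this sum by $CR^22^{j(1-2\sigma)}\min(2^i,n_j)^{2\sigma}$. Summing over $i$ and $j$,

$$
V(t,\infty)\le CR^2\sum_{j=j_0}^{j_1}(1+j-j_0)G_j. \tag{16}
$$

*Step 4: conclusion.* Theorem 1 and (14)–(16) give

$$
\mathrm E\|f-\tilde f\|^2\le CR^2\Big[\sum_{j=j_0}^{j_1}G_j\Big(2^{-j_1}+\frac{1+j-j_0}{n}\Big)+n^{-2\sigma}\Big].
$$

The sequence $G_j$ is geometric with ratio $2^{1-\sigma(2\beta+1)/\beta}$. Its end terms satisfy $G_{j_0}\le2^{j_0}$ and $G_{j_1}=2^{j_1(1-2\sigma)}$.

If $\sigma>\beta/(2\beta+1)$, the ratio is less than 1, and we take $2^{j_1}=N$. Otherwise we take $2^{j_1}$ of order $n/\ln n$. The sum is then at most $C(\ln n/n)^{2\sigma}$ if the ratio exceeds 1, and at most $\ln n$ times this if the ratio equals 1. This proves (6). $\square$

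### 5.4. Proof of Corollary 5

Define $p$ by $1/p=\beta+2\alpha$, so that $2\sigma=1-4\alpha$ and $1-2\alpha p=\beta p>0$. By Theorem 4, it suffices to show that $w_r(f,h)_p\le Ch^\beta$. Here constants may depend on $f$, $\alpha$ and $\beta$.

Write $f=gf_0$, and let $d(\omega)$ be the distance to the nearest pole. Then $|f_0^{(i)}|\le Cd^{-2\alpha-i}$ for $0\le i\le r$. The forward differences of $g$ satisfy $|\nabla_h^ig|\le Ch^{\min(i,\beta)}\le Ch^{\beta i/r}$. Where $d\ge2rh$, Leibniz's formula for differences gives

$$
|\nabla_h^rf|\le Cd^{-2\alpha}\sum_{i=0}^r(h/d)^ih^{\beta(r-i)/r}\le Cd^{-2\alpha}\big((h/d)^r+h^\beta\big).
$$

Since $2\alpha p<1<(r+2\alpha)p$, the $p$th power of this bound has integral at most $Ch^{\beta p}$ over $\{d\ge2rh\}$. The remaining points contribute at most $C\int_{\{d\le3rh\}}f^p\le Ch^{\beta p}$. $\square$

## Appendix

*Existence of the estimator.* By Assumption 2, only finitely many models have $D_m+\Delta_m$ below a given number. Each of them covers a closed set of step functions above a given level. Hence $\bar{\mathcal C}(\cdot,y)$ is lower semicontinuous, and so is the criterion (3) on $\mathbb R^N\times\mathbb B$. The set $\mathbb B$ is compact in $[0,\infty]$. The criterion is at least $\|Y-t\|^2/2$ and is finite at $(0,0)$. Its minimum is therefore attained, and a minimizer can be chosen measurably (Brown and Purves 1973). $\square$

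*Proof of Proposition 1.* Let $\mathbb W$ be an isonormal Gaussian process on the real Hilbert space of complex functions $h\in L_2([-\pi,\pi])$ with $h(-\omega)=\overline{h(\omega)}$. We may take $X_\nu=\mu+\mathbb W(\sqrt f\,e^{i\nu\cdot})$. The map $v\mapsto\hat v=(2\pi)^{-1/2}\sum_\nu v_\nu e^{i\nu\cdot}$ is an isometry from $\mathbb R^n$ into this space.

Let $v_{k,1},v_{k,2}$ be the real and imaginary parts of the vector

$$
\big(n^{-1/2}(1-e^{2\pi i\nu/n})e^{i\nu\theta_k}\big)_{1\le\nu\le n}.
$$

As $n/(2N)>2$, the $2N$ integers $l_k,l_k+1$ are distinct and lie in $(0,n/2)$. The $v_{k,b}$ are thus orthonormal, and orthogonal to the constant vectors. Set

$$
Z_{k,b}=\mathbb W(\hat v_{k,b}),\qquad U_{k,b}=\mathbb W(\sqrt f\,\hat v_{k,b}).
$$

The $Z_{k,b}$ are independent standard normal variables, and $Y_k=(U_{k,1}^2+U_{k,2}^2)/2$. We define

$$
1+\zeta_k=\tfrac12(Z_{k,1}^2+Z_{k,2}^2),\qquad\xi_k=\tfrac12\sum_{b=1}^2(U_{k,b}^2-a_kZ_{k,b}^2).
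$$

Drop the indices for a moment, and put $u=\sqrt f-\sqrt a$. The measure $|\hat v|^2d\omega$ is a probability. We have $(\sqrt f+\sqrt a)^2\le2u^2+8a$, and both $u^4$ and $au^2$ are at most $(f-a)^2$. The Gaussian fourth-moment formula and Jensen's inequality give

$$
\begin{aligned}
\mathrm E(U^2-aZ^2)^2&\le3\,\mathrm E(U-\sqrt aZ)^2\,\mathrm E(U+\sqrt aZ)^2\\
&\le6\Big(\int u^2|\hat v|^2\Big)^2+24a\int u^2|\hat v|^2\le30\int(f-a)^2|\hat v|^2 .
\end{aligned} \tag{17}
$$

Let $\Gamma(x)=\sum_{\nu=0}^n(1-e^{2\pi i\nu/n})e^{i\nu x}$. Its coefficients vanish at $\nu=0$ and $\nu=n$. When they are extended by zero, their second differences have absolute sum at most $C/n$. Hence $|\Gamma(x)|\le C\min(n,n^{-1}x^{-2})$ on $[-\pi,\pi]$. Let $Q$ be the periodic function equal to $n(1+n|x|)^{-4}$ on that interval. Then

$$
|\hat v_{k,b}(\omega)|^2\le C\big[Q(\omega-\theta_k)+Q(\omega+\theta_k)\big].
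$$

For $x\in J_k$ we have $Q(\omega-\theta_k)\le CQ(\omega-x)$. Moreover $(f(\omega)-a_k)^2$ is at most the mean of $(f(\omega)-f(x))^2$ over $x\in J_k$. As $f$ is even, (17) implies

$$
\mathrm E\|\xi\|^2\le C\int_0^\pi\!\!\int_{-\pi}^{\pi}(f(\omega)-f(x))^2Q(\omega-x)\,d\omega\,dx .
$$

The same bound holds for $\|f-\bar f\|^2$, because $Q(\omega-x)\ge cN$ when $\omega$ and $x$ lie in the same cell. Finally, $w(f,|h|)\le(1+n|h|)w(f,1/n)$. The double integral is therefore at most

$$
w(f,1/n)^2\int_{-\pi}^{\pi}(1+n|h|)^2Q(h)\,dh\le2\,w(f,1/n)^2.\qquad\square
$$

In the lower bounds the mean is zero. They rest on the following lemma.

**Lemma A.1.** *Let $q$ be a positive even trigonometric polynomial of degree at most $n$, and let $b>0$. Let $f_\tau=f_0+\sum_{i=1}^D\tau_iu_i$, $\tau\in\{0,1\}^D$, be bounded spectral densities with $f_\tau\ge bq$. Suppose that the $u_i$ have disjoint supports and that $n\|u_i/q\|^2\le\pi b^2$. Then*

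$$
\inf_{\hat f}\max_\tau\mathrm E_{f_\tau}\|f_\tau-\hat f\|^2\ge c\sum_i\|u_i\|^2 .
$$

*Proof.* By the Fejér–Riesz theorem, $q$ is the squared gain of a real filter of length at most $n+1$. A sample of size $n$ with spectral density $f_\tau$ is thus a fixed function of a sample of size $2n$ with density $f_\tau/q$. The covariance matrix $\Sigma_\tau$ of the latter has eigenvalues at least $2\pi b$.

If $\tau$ and $\tau'$ differ only at $i$, Parseval's identity gives $\|\Sigma_\tau-\Sigma_{\tau'}\|_F^2\le4\pi n\|u_i/q\|^2$ for the Frobenius norm. The sum of the two Kullback–Leibler divergences between the corresponding laws is

$$
\tfrac12\big\|\Sigma_\tau^{-1/2}(\Sigma_\tau-\Sigma_{\tau'})\Sigma_{\tau'}^{-1/2}\big\|_F^2\le\frac{n\|u_i/q\|^2}{2\pi b^2}\le\frac12 .
$$

By Pinsker's inequality, their total variation distance is at most $1/2$. We conclude by Assouad's argument: on the support of $u_i$, the risk averaged over $\tau$ and $\tau'$ is at least $\|u_i\|^2/8$. Average over all such pairs and sum over $i$. $\square$

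Fix an even Schwartz function $\Phi\ge0$ with integral 1, whose Fourier transform is supported in $[-1,1]$.

*Proof of Proposition 2.* For the upper bound, let the $i$th model consist of the histograms on the $i$ intervals with the largest $h_I$, with weight $\Delta_i=i$. For $f\in\mathcal F$ we have $\mathcal C(f,y)\le2\,\#\{I:h_I>y\}$, so $V(f,\infty)\le2\sum h_I^2$. Summing the squared jumps of $f$ shows that $\rho_n(f)\le C\sum h_I^2/n$. Apply (4) with $t=f$ and $\varepsilon=1$.

For the lower bound, let $q(\omega)=\int_{\mathbb R}\Phi(x)t_0(\omega-x/n)\,dx$. This is an even trigonometric polynomial of degree less than $n$. Condition (5) extends to all real $\omega,\omega'$, and it gives $ct_0/K\le q\le CKt_0$. Apply Lemma A.1 with $f_0=t_0$ and

$$
u_I=-\delta h_I(n|I|)^{-1/2}\mathbf 1_I .
$$

Since $n|I|\ge4\pi$, all the $f_\tau$ belong to $\mathcal F$ when $\delta\le1$. The conditions of the lemma hold for a small enough $\delta=\delta(K)$, and $\|u_I\|^2=2\delta^2h_I^2/n$. $\square$

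*Proof of (7).* Let $\varphi\ge0$ be a non-zero smooth function supported in $(0,1)$, and let $D=\lceil n^{1/(2\beta+1)}\rceil$. Take

$$
q=f_0=\delta R,\qquad u_i(\omega)=\delta^2RD^{-\beta}\varphi(D\omega/\pi-i+1),\qquad b=1 .
$$

Then $w_r(f_\tau,h)_p\le C\delta^2RD^{-\beta}\min(1,Dh)^r\le C\delta^2Rh^\beta$ and $n\|u_i/q\|^2\le C\delta^2$. For small $\delta$, the $f_\tau$ belong to $\mathcal F_{\beta,p}(R)$, and Lemma A.1 gives the lower bound $cR^2n^{-2\beta/(2\beta+1)}$.

For the second term we may assume $p<\infty$. The function $F_n(\omega)=\sum_{l\in\mathbb Z}\Phi(n(\omega+2\pi l))$ is a non-negative even trigonometric polynomial of degree less than $n$. Put

$$
f_\pm(\omega)=\delta R\,n^{1/p-\beta}F_n(\omega)\big(1\pm\cos(2n\omega)\big).
$$

On $[0,\pi]$, for $0\le i\le r$, we have $|f_\pm^{(i)}(\omega)|\le C\delta R\,n^{1/p-\beta+i}(1+n\omega)^{-2/p}$. Hence

$$
\|f_\pm\|_p\le C\delta Rn^{-\beta},\qquad w_r(f_\pm,h)_p\le C\delta Rn^{-\beta}\min(1,nh)^r,
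$$

and both functions belong to $\mathcal F_{\beta,p}(R)$ for small $\delta$.

The difference $f_+-f_-$ contains only frequencies larger than $n$ in modulus, so the two samples have the same law. Since $F_n^2$ has degree less than $2n$,

$$
\|f_+-f_-\|^2=2\delta^2R^2n^{2/p-2\beta}\|F_n\|^2\ge cR^2n^{-2\sigma}.
$$

Every estimator has risk at least a quarter of this at $f_+$ or at $f_-$. $\square$
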